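# Logarithmic-Depth Composition Without Locality Through Multiscale Context Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-encoding its context lets a Transformer compose a chain of $H$ associations in $O(\log H)$ layers, but re-encoding before each of $N$ predictions takes cubic attention work. The analysis of the Predictive Abstraction Transformer (PAT) reduces this work to quadratic and retains logarithmic *expected* depth under a locality assumption. We remove that assumption. Rewriting at several scales gives $O(\log H)$ layers in the worst case, at every position and for every ordering of the associations. Its attention work per layer is $1+o(1)$ times that of causal full attention.

The price is additional memory rows, and we show that it is unavoidable. With $R$ rows per token, $\log^2N\le R\le N$, depth $O(\log_RN+\log H)$ suffices to follow and to count chains. At polylogarithmic width, every input-independent rewriting schedule needs depth $\Omega(\min\{H,\log_RN\})$ to count them. We also widen the separation between rewriting and causal attention to three layers versus $\Theta(\log N/\log\log N)$.

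## 1 Introduction

Causal full attention (FA) computes each cached state before the rest of the context is known. Suppose a document says that a parcel is in a crate, much later that the crate is on a ship, and later still that the ship is in Lisbon. The first cached state cannot point to Lisbon. A question about where the parcel is, or how many things are in Lisbon, must combine facts stored far apart.

The PAT paper (Anonymous, 2026) gives two depth results for such chains. Its Theorem H.1.1 separates $O(\log H)$ rewriting layers from $\Theta(H)$ causal layers at $H=\Theta(\log\log N)$, using a method that costs $\Theta(N^3)$ over all prefixes. Its Corollary H.3.5 reaches quadratic work by rewriting each chunk once. The depth is then logarithmic only in expectation, and only if distant prerequisites are rare. Under that assumption a chain crosses $O(1)$ chunk boundaries on average, however long it is. Chains with scattered links are left open.

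**Our main result is worst-case logarithmic depth at FA's attention cost** (Theorem A.3.1). We rewrite long segments rarely and short segments often. Each token reads the older context once on behalf of all its future rewrites. All scales compose concurrently, so $k$ scales take $O(k+\log H)$ layers.

**Our second result is a matching lower bound on memory writes** (Theorem B.2.1). It covers every input-independent schedule and mask. In particular, no choice of fixed chunk length achieves our guarantee with PAT's memory budget.

**Our third result strengthens the separation itself** (Corollary B.3.1). It makes the rewriting depth constant and the chains almost exponentially longer.

| Method | Attention work per layer | Rows per token | Layers |
|---|---|---|---|
| FA | $(1+o(1))N^2/2$ | $1$ | $\Theta(H)$ |
| Fixed chunks (PAT) | $O(N^2)$ | $O(1)$ | at least $H$ |
| Re-encoding every prefix | $\Theta(N^3)$ | $\Theta(N)$ | $O(\log H)$ |
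| **Multiscale rewriting** | $(1+o(1))N^2/2$ | $N^{O(1/\log H)}$ | $O(\log H)$ |

Table 1: Worst-case cost of following and counting chains at polylogarithmic width, for $H$ up to a small multiple of $\log N/\log\log N$.

## 2 Related work

**Giving cached states later context.** Ewer et al. (2024) re-encode every prefix. Oomerjee et al. (2026) periodically consolidate the cache, and Wang and Wang (2026) add right context to keys through linear attention. PAT's theorem is the closest depth guarantee at quadratic work that we know.

**Parallel and dynamic algorithms.** Pointer doubling goes back to Wyllie (1979). Sanford et al. (2024) implement it with attention for hops that point to earlier positions. Our hops may point in either direction. Our schedule is the logarithmic method of Bentley and Saxe (1980), with the added difficulty that a chain can move between segments many times. We also use the standard reduction of parallel lookups to sorting, here Leighton's (1985) columnsort. The midpoint coordinates in our timing proof are borrowed from alphabetic coding (Gilbert and Moore, 1959).

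**Lower bounds for causal attention.** Chen et al. (2024) prove a width lower bound of $N^{2^{-4L}}$ for $L$ causal layers. Both the PAT paper and Arunachalam et al. (2026) import it. We keep Chen et al.'s shrinking blocks and partial attention sums, and analyze them with the repeated Cauchy–Schwarz argument of Babai et al. (1992). Geometric blocks as a way to trade writes against query cost are due to Fredman and Saks (1989).

## 3 Theoretical analysis of rewriting schedules

**Task.** A token is an association $u\to v$ between entities with $O(\log N)$-bit names, a query, or a blank. An input of $N$ tokens is *valid* if no entity is the source of two associations, there are no cycles, and every chain has at most $H$ associations, where $2\le H\le N$. The order of the tokens is arbitrary.

Write $u_s\to v_s$ for the association at position $s$. Following associations at positions at most $t$ from an entity $x$ stops, after $\operatorname{len}_t(x)$ steps, at an entity $\operatorname{end}_t(x)$. Let $\operatorname{cnt}_t(y)$ be the number of associations at positions $s\le t$ with $\operatorname{end}_t(u_s)=y$. A query END$(x)$ or COUNT$(y)$ at position $t$ asks for $\operatorname{end}_t(x)$ or $\operatorname{cnt}_t(y)$.

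**Models.** Each position owns a *group* of rows: one token row and any number of memory rows. One start row precedes all groups. A row's initial state depends on its address and, for a token row, its token. In each layer a row reads the previous states of some rows in its own or earlier groups, together with the start row. Group sizes and masks do not depend on the input. The token row gives the answer.

A model has $L$ layers, $h$ heads, width $D$ and precision $p$. Exponentiated scores and value coordinates are rounded to $p$-bit fixed-point numbers, and softmax numerators and denominators are summed exactly. A *row map* then computes the new state from the old state and the head outputs. All rows in a layer share the projections and the row map. As in Chen et al. (2024), lower bounds allow arbitrary row maps. Our constructions need only elementary arithmetic on $O(\log N)$-bit integers.

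**Resources.** A model uses $R$ *rows per token* if its groups contain at most $RN$ rows, with $R$ an integer. Its *attention work* is the largest number of row–source pairs in a layer. The numerators and denominators of all heads, summed over any set of sources, fit in $\beta=O(hD(p+\log RN))$ bits. A model is *small* if $\beta\le(\log N)^c$, for a fixed $c\ge3$. Logarithms have base two unless marked.

### 3.1 Several scales give logarithmic depth on every input

For every integer $2\le b\le N^{1/4}$, Theorem A.3.1 answers all queries on all valid inputs with

$$L=O(\log_bN+\log H),\qquad R=O(b\log_bN),\qquad \text{attention work }(1+o(1))\frac{N^2}{2}.$$

It uses one head and $O(\log N)$ width and precision. Taking $b=\lfloor N^{1/4}\rfloor$ gives $L=O(\log H)$ for every $H$. Corollary A.4.2 also attains quadratic work on the exact task of PAT's Theorem H.1.1, whose selectors arrive only with the query.

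### 3.2 Memory writes determine the attainable depth

Let $L^*$ be the least depth of a small model that answers all queries with $R$ rows per token. For $\log^2N\le R\le N$, Corollary B.2.2 gives

$$\Omega(\min\{H,\log_RN\})\le L^*\le O(\min\{H,\log_RN+\log H\}).$$

The bounds match whenever $\log_RN\ge\log H$. The lower bound permits unlimited attention work, so in this range exceeding FA's work saves at most a constant factor in depth.

### 3.3 One full rewrite can replace almost logarithmically many layers

For $H=\Theta(\log N/\log\log N)$, there is an input distribution that one rewrite with $N$ memory rows solves in three layers. Small causal models with fewer than $H$ layers have advantage below $2^{-N^{1-\varepsilon}}$ on it. This remains true with $N^{1-\varepsilon}$ appended memory rows, which PAT's Theorem H.1.1 excludes (Corollary B.3.1).

## 4 The multiscale rewriter

**Segments and banks.** Fix chunk lengths $K_0>K_1>\dots>K_k=1$, each dividing its predecessor, with $K_0>N$. Let $t^{(j)}$ be $t$ rounded down to a multiple of $K_j$. The *segments* of $t$ are the intervals $(t^{(j-1)},t^{(j)}]$ for $1\le j\le k$. They partition the first $t$ positions, oldest first.

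A position $e$ has *level* $j$ if $j$ is least with $K_j\mid e$. At $e$ we write a *bank* with one memory row $(e,s)$ for each $s\in(e^{(j-1)},e]$. A nonempty $j$th segment of $t$ is therefore covered exactly by the level-$j$ bank at $t^{(j)}$.

**Reading.** Token row $s$ reads the banks of the segments of $s-1$, which have $s-1$ rows in total. Memory row $(e,s)$ reads token row $s$ and performs lookups within its own bank. Banks never read one another. For a row $(e,s)$ of level $j$, we have $e^{(j-1)}\le s-1<e$, and hence

$$(s-1)^{(j-1)}=e^{(j-1)}.\tag{1}$$

So the first $j-1$ segments that token $s$ reads are exactly the context preceding the bank.

**Finding endpoints.** Computation proceeds in rounds of $O(1)$ layers. Every read in a round refers to the state after the previous round. Blank tokens, and memory rows for tokens other than associations, are inert.

- *Token rule.* Token $s$ displays a pair $(j,z)$, initially $(0,x)$, where $x$ is $v_s$ or the queried entity. While $j<k$, it searches the $(j+1)$th segment of $s-1$ for an association with source $z$. If there is none, it moves to $(j+1,z)$. If the association's bank row is finished with pointer $z'$, it moves to $(j+1,z')$. Otherwise it waits.
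- *Memory rule.* A level-$j$ row $(e,s)$ sleeps until token $s$ displays a pair $(j-1,z)$, and then wakes with pointer $z$. In each later round it searches its bank for the association whose source is its pointer. If there is none, it becomes finished. If that row is awake, it adopts that row's pointer. Otherwise it waits. Finished rows count as awake.

A second phase passes counts from older to newer segments (Appendix A.3).

## 5 Conclusion

Logarithmic-depth composition at quadratic attention work does not require locality. It requires rewriting the same context more than once, and the number of rewrites governs the depth.

**Limitations and future work.** Our memory rows use feed-forward maps, which PAT's omit, and we do not obtain PAT's constant-factor cache saving. Work bounds are totals over the sequence. The lower bounds concern COUNT and input-independent schedules. We do not prove them for END alone, and we do not prove that the additive $\log H$ is necessary. Whether training finds the construction is untested.

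## A Multiscale rewriting composes arbitrary chains

We implement the lookups, bound the number of rounds, and then count resources. Every construction uses one head and $O(\log N)$ width and precision.

### A.1 Lookups inside a bank take subquadratic work

**Lemma A.1.1 (One layer sums over matching keys).** In one layer, every row can obtain the number of its sources whose key equals its query, and the sum of their values.

- There are $N^{O(1)}$ rows, and keys and queries have $O(\log N)$ bits.
- A value consists of $O(1)$ integers of magnitude $N^{O(1)}$.

**Proof: round mismatches to zero.**

Encode keys and queries by sign vectors of length $a$. Project a query $\xi$ to $(\xi,1)$ and a key $\zeta$ to $p\cdot(\zeta,-a)$. A match has score zero and weight one. A mismatch has score at most $-2p$, so its weight rounds to zero. A row that should not respond presents a reserved key.

Give the start row the zero key vector and value $(1,0)$. Give other rows values $(0,v)$. With $n$ matches whose values sum to $S$, the head returns $(1,S)/(n+1)$. The row map recovers $n$ and $S$ from $O(\log N)$ bits of this output, and prepares the next layer's fields. □

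Applying this lemma to whole banks would cost up to order $bN^2$ pairs at the top level. Sorting avoids that cost.

We use columnsort (Leighton, 1985) in the following form. If $m$ is even, $w\mid m$ and $m\ge2w^2$, then an $m\times w$ array can be sorted into column-major order by four steps that sort every column, interleaved with fixed rearrangements. The last sorting step uses $m$ additional cells holding $\pm\infty$.

**Lemma A.1.2 (A bank answers its own lookups in constant depth).** Suppose $n\le N$ rows in one group each hold a distinct key, a value and a requested key, all of $O(\log N)$ bits. Each row can learn the requested value, or that the key is absent, in $O(1)$ layers. This uses $O(n)$ reusable extra rows in the group, and every row reads $O(N^{2/3})$ sources.

**Proof: sort the requests next to their answers.**

*Lay out the array.* Let $w_0$ be the least power of two with $w_0^3\ge N$, and put $m=2w_0^2$. If $n\le m$, apply Lemma A.1.1 directly. Otherwise let $w$ be the least power of two with $mw\ge2n$. Then $w\le w_0$ and $mw<4n$. Use $mw$ extra rows as cells, holding the $n$ key–value entries, the $n$ requests, and dummies. Tag each item with its starting cell.

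*Sort a column.* A sorting key has $O(1)$ digits in base $m$, so $O(1)$ stable passes suffice, least significant digit first. Number the cells of the column from $0$ to $m-1$. A pass makes five uses of Lemma A.1.1 within the column:

1. Cell $i$ counts the items with digit $i$.
2. Cell $i$ sums these counts over the cells before it.
3. Each item fetches that sum from the cell numbered by its digit.
4. Each item adds the number of earlier items with its digit, obtaining its rank.
5. Cell $i$ fetches the item of rank $i$.

A fixed rearrangement takes one layer. Thus columnsort takes $O(1)$ layers.

*Deliver the values.* Sort by key, placing each entry before the requests for it. Every cell first searches its own column for an entry with its key. On failure it searches the bottom cells of all columns, among which only those that succeeded respond. If the entry lies in an earlier column, its run of equal keys includes that column's bottom cell, which is then the unique match. Finally, sort by tag and let each original row read its answer. Every read has $O(m+w)$ sources. □

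### A.2 The scales share one logarithmic delay

Completing one level before starting the next would take $O(k\log H)$ rounds. Our rules are faster because a row wakes late only if it has already skipped many associations.

**Lemma A.2.1 (Endpoints are found in $5k+\log(H+1)$ rounds).** Under the rules of Section 4:

- (a) A token at position $t+1$ with starting entity $x$ first displays index $j$ by round $5j+\log(1+\operatorname{len}_{t^{(j)}}(x))$. Its entity is then $\operatorname{end}_{t^{(j)}}(x)$.
- (b) A level-$j$ association row $(e,s)$ is finished by round $5j-1+\log\operatorname{len}_e(u_s)$. Its pointer is then $\operatorname{end}_e(u_s)$.

**Proof: weight each row by its waking time.**

Statement (a) holds for $j=0$. Assume it for $j-1$, for all tokens.

*Bound the waking times.* In the prefix ending at $e$, let the chain from $u_s$ use the bank's associations $u^1\to v^1,\dots,u^a\to v^a$, in that order. Thus $u^1=u_s$. Put $u^{a+1}=\operatorname{end}_e(u_s)$ and $\lambda_i=1+\operatorname{len}_{e^{(j-1)}}(v^i)$. Then

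$$\operatorname{end}_{e^{(j-1)}}(v^i)=u^{i+1},\qquad \sum_{i=1}^a\lambda_i=\operatorname{len}_e(u_s).$$

A token displays every index for at least one round. By (1) and the induction hypothesis, the $i$th of these bank rows wakes with pointer $u^{i+1}$ in a round $r_i\le5j-4+\log\lambda_i$. Afterwards its pointer moves only forward in the list $u^1,\dots,u^{a+1}$, and it can finish only at $u^{a+1}$.

*Show that weighted distance doubles.* Define

$$\mu_i=\sum_{l<i}2^{r_l}+2^{r_i-1},\qquad S=\sum_{i=1}^a2^{r_i}\le2^{5j-4}\operatorname{len}_e(u_s).$$

We claim that if row $i$ points to $u^q$ after round $r\ge r_i$, with $q\le a$, then

$$\mu_q-\mu_i\ge2^{r-1}.\tag{2}$$

Since $q>i$, we always have $\mu_q-\mu_i\ge2^{r_i-1}+2^{r_q-1}$. This proves (2) for $r=r_i$. For $r>r_i$, let $u^{q'}$ be the pointer after round $r-1$. If row $q'$ was then asleep, we have $q=q'$ and $r_q\ge r$, so the same inequality proves (2). Otherwise row $q'$ pointed to $u^q$, and induction on $r$ gives

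$$\mu_q-\mu_i=(\mu_q-\mu_{q'})+(\mu_{q'}-\mu_i)\ge2^{r-2}+2^{r-2}.$$

Every difference $\mu_q-\mu_1$ is less than $S$. So row 1 points to $u^{a+1}$ after round $\lceil\log S\rceil+1$, and is finished one round later. Since $\log S+3\le5j-1+\log\operatorname{len}_e(u_s)$, this proves (b).

*Advance the token.* The entity $z=\operatorname{end}_{t^{(j-1)}}(x)$ has no outgoing association in the first $j-1$ segments. If it has none in segment $j$, it equals $\operatorname{end}_{t^{(j)}}(x)$. Otherwise (b) shows that the corresponding bank row finishes with that endpoint. Moreover, $\operatorname{len}_{t^{(j)}}(z)\le\operatorname{len}_{t^{(j)}}(x)$. The token and any row it needs are therefore both ready by round $5j-1+\log(1+\operatorname{len}_{t^{(j)}}(x))$. One more round proves (a). □

### A.3 All queries fit within FA's leading-order work

**Theorem A.3.1 (Logarithmic depth needs no locality).** Let $2\le b\le N^{1/4}$ be an integer and $k=\lfloor\log_bN\rfloor+1$. One model answers every END and COUNT query on every valid input with

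$$L=O(k+\log H),\qquad R=O(bk),$$

and attention work $N^2/2+O(bkN^{5/3})=(1+o(1))N^2/2$. After position $t$, it needs to retain only $2t+1$ rows per layer.

**Proof: find the endpoints, pass the counts, and add up the rows.**

*Find endpoints.* Take $K_j=b^{k-j}$. Lemmas A.1.1 and A.1.2 implement a round in $O(1)$ layers. After $O(k+\log H)$ rounds, Lemma A.2.1 answers every END query and leaves $\operatorname{end}_e(u_s)$ in every association row $(e,s)$. A query COUNT$(y)$ has answer zero if the endpoint of $y$ differs from $y$.

*Pass counts.* Suppose $d\le e$ and $y$ has no outgoing association at positions at most $e$. Then

$$\operatorname{cnt}_e(y)=\operatorname{cnt}_d(y)+\sum_{\substack{d<s\le e\\ \operatorname{end}_e(u_s)=y}}\bigl(1+\operatorname{cnt}_d(u_s)\bigr).\tag{3}$$

The ones count the associations in $(d,e]$. The chain of an earlier association ends at $y$ at time $e$ exactly when, at time $d$, it ends at $y$ or at one of the distinct entities $u_s$ in the sum.

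Let $y_s$ be $u_s$ for an association token, and the queried entity for a remaining COUNT token. In both cases $y_s$ has no outgoing association before $s$. We arrange that after counting round $j$, token $s$ holds $\operatorname{cnt}_{(s-1)^{(j)}}(y_s)$. For $j=0$ this is zero.

In round $j$, each level-$j$ association row $(e,s)$ copies its token's count, which equals $\operatorname{cnt}_{e^{(j-1)}}(u_s)$ by (1). Each token then evaluates (3) on its $j$th segment by Lemma A.1.1. After $k$ rounds all counts are correct.

*Count resources.* There are at most $N/K_j$ banks of level $j$, each with fewer than $K_{j-1}$ rows. Including the extra rows of Lemma A.1.2, this gives $O(bkN)$ memory rows, each reading $O(N^{2/3})$ sources. Token rows contribute at most $N(N+1)/2$ pairs. Finally, $bkN^{5/3}=O(N^{23/12}\log N)$.

If a token $s>t$ reads a bank at $e=(s-1)^{(j)}\le t$, then $e=t^{(j)}$. Hence only the start row, the token rows and the banks of the segments of $t$ must be kept after position $t$. □

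**Proposition A.3.2 (FA needs at most linear depth).** FA answers all queries in $O(H)$ layers.

**Proof: use segments of length one.**

With $H$ lookups, each query finds its endpoint and each association token finds $\operatorname{end}_s(u_s)=\operatorname{end}_{s-1}(v_s)$. Summing (3) over segments of length one gives

$$\operatorname{cnt}_{s-1}(y_s)=\sum_{\substack{s'<s\\ \operatorname{end}_{s'}(u_{s'})=y_s}}\bigl(1+\operatorname{cnt}_{s'-1}(u_{s'})\bigr).$$

All tokens iterate this equation in parallel, starting from zero. Each $u_{s'}$ in the sum strictly precedes $y_s$ on a chain. By induction on the length of the longest chain into $y_s$, all values are correct after $H$ iterations. □

### A.4 Dense banks and PAT's original task also admit quadratic work

**Corollary A.4.1 (Sorting can be omitted).** With ordinary bidirectional attention inside each bank, all queries can be answered in $O(\log H+\log\log N)$ layers and $O(N^2)$ attention work.

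**Proof: place the largest scales closer together.**

Let $\nu=\lfloor\log N\rfloor+1$, $d_0=0$, and $d_j=\min\{\nu,\lfloor1.5^j\rfloor\}$ for $j\ge1$. Stop at the first $k$ with $d_k=\nu$, so that $k=O(\log\log N)$, and set $K_j=2^{\nu-d_j}$. Since $d_{j-1}\ge1.5^{j-1}-1$, the number of pairs inside level-$j$ banks is at most

$$\frac{N}{K_j}K_{j-1}^2\le2N^2\,2^{d_j-2d_{j-1}}\le8N^2\,2^{-1.5^{j-1}/2}.$$

These bounds sum to $O(N^2)$. The endpoint and counting arguments apply to any nested chunk lengths. □

The task of PAT's Theorem H.1.1 lists addressed tables $f_H,\dots,f_1$, with $f_j:[q_{j-1}]\to[q_{j-1}]$ and $q_j=q_{j-1}s_j$. It then gives $x_0$, followed by one record containing selectors $w_j\in[s_j]$ and a bit index. The answer is that bit of $x_H$, where

$$x_1=f_1(x_0),\qquad x_{j+1}=f_{j+1}\bigl((w_j-1)q_{j-1}+x_j\bigr).$$

Its sizes are $q_0=\kappa^{1+(8^H-1)/7}$ and $s_j=\kappa^{4\cdot8^{H-j-1}}$, for an integer $\kappa\ge2$. If the query position is known in advance, one rewrite suffices. We treat an unknown position, for which full rewriting pays cubic work.

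**Corollary A.4.2 (PAT's original separation holds at quadratic work).** One model with $O(\log H)$ layers and $O(N^2)$ attention work solves this task wherever an instance of length $N/2$ is placed in an otherwise blank input of length $N$.

**Proof: tabulate the remaining selectors periodically.**

At every multiple of $q_1$, write a copy of the preceding tokens and one row for each tuple $(j,x,w_j,\dots,w_{H-1})$, with $2\le j\le H$ and $x\in[q_{j-1}]$. There are $q_{H-1}=\Theta(N)$ tuples for each $j$. One lookup in $f_{j+1}$ gives a tuple its successor, and tuples with $j=H$ point to themselves. Then $\lceil\log H\rceil$ doubling lookups give every tuple its final value. Use Lemma A.1.2 with $HN$ in place of $N$.

Token rows read earlier tokens and the $j=2$ tuples of the latest earlier bank, which costs $O(N^2)$ pairs. The table $f_2$ occupies $q_1$ consecutive positions, so the bank read by the query has seen all of $f_H,\dots,f_3$. The query obtains $x_0,x_1,x_2$ and then $x_H$ in four lookups.

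Finally,

$$\log_\kappa(q_{H-1}/q_1)=4(8^{H-2}-1)/7<\tfrac1{16}\log_\kappa q_0.$$

There are thus $O(N^{1/16})$ banks. Their total work is $O(N^{1/16}(HN)^{5/3})=o(N^2)$, because $H=O(\log\log N)$. □

## B Fewer memory writes force more layers

The proofs below also allow arbitrary processing within a group between layers. They therefore cover PAT's slot transitions, with each group counted at its largest size.

### B.1 A sparsely rewritten suffix needs one layer per association

**Proposition B.1.1 (Shallow models cannot predict the parity of a count).** Put $g=64H$ and $\Gamma=2^{14}H^4R\beta$, and let $n_0$ be a positive multiple of $g$. For each position $t\ge3n_0\Gamma^{H-1}$ there is a distribution on valid inputs, with a COUNT query at $t$, on which every model satisfying the following conditions gets the parity right with probability less than $1/2+2^{-n_0}$.

- It has fewer than $H$ layers, and its partial attention sums fit in $\beta$ bits.
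- For every $n\le t$, the groups at positions $t-n+1,\dots,t$ contain at most $n_0+2Rn$ rows.

**Proof: remove one block and one layer at a time.**

Add idle layers so that $L=H-1$. Put $n_j=n_0\Gamma^j$.

*1. Define the input.* Take disjoint entity sets $V_0=\{y,y'\}$ and $V_1,\dots,V_L$, with $|V_j|=n_j$ for $j\ge1$. Regard $V_0$ as one *family*, and split every other $V_j$ into families of size $g$. Assign each family of $V_j$ a parent family in $V_{j-1}$, so that all families of $V_{j-1}$ have equally many children.

The input has independent blocks, in the order $X_H,\dots,X_1,X_0$:

- For each $v\in V_L$, block $X_H$ has an association from a fresh entity to $v$ if a fair bit $\alpha_v$ is one, and a blank otherwise.
- For $1\le j\le L$, block $X_j$ lists $v\to X_j(v)$ for every $v\in V_j$, in a fixed order. Each target is uniform in the parent family of $v$.
- Block $X_0$ is COUNT$(y)$, at position $t$.

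All random choices are independent, and other positions are blank. The blocks occupy at most $3n_L\le t$ positions. For $1\le j\le L$, block $j-1$ lies within the $2n_{j-1}$ positions ending at $t$, so its groups have at most $5Rn_{j-1}$ rows.

*2. Show that differences stay balanced.* For $\phi:V_j\to\mathbb F_2$, call a family *balanced* if the fraction of its members with $\phi=1$ lies in $[1/4,3/4]$. Call $\phi$ *good* if at most a fraction $j/(2H)$ of the families are unbalanced. A good function is nonzero, and the indicator $\phi_0$ of $y$ is good.

Given a good $\phi_{j-1}$ and independent samples $x,x'$ of $X_j$, set

$$\phi_j(v)=\phi_{j-1}(x(v))+\phi_{j-1}(x'(v)).\tag{4}$$

These values are independent across $v$. In a child of a balanced family, each equals one with a common probability in $[3/8,1/2]$. By Chebyshev's inequality, that child is unbalanced with probability at most $16/g=1/(4H)$.

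Children of unbalanced families form a fraction at most $(j-1)/(2H)$ of the $n_j/g$ families. For $\phi_j$ to fail, the other children must contribute more than a further $1/(2H)$. Hoeffding's inequality gives

$$\Pr[\phi_j\text{ is not good}]\le\exp\Bigl(-\frac{2n_j}{g(4H)^2}\Bigr)=\exp\Bigl(-\frac{n_j}{512H^3}\Bigr).\tag{5}$$

*3. State the invariant.* Write $Z_j=(X_{j+1},\dots,X_H)$. Let $\pi_j(v)\in V_j$ be the entity reached from $v\in V_L$. A *$\phi$-sign* is a function of the form

$$\chi(Z_j)=\sigma(X_{j+1},\dots,X_L)\,(-1)^{\sum_{v\in V_L}\alpha_v\phi(\pi_j(v))},$$

where $\sigma$ takes values $\pm1$. Let $U_j(x,Z_j)$ list the states of all rows in block $j$ at layers $0,\dots,L-j$, when the block has content $x$. By causality, later blocks do not affect these states.

Suppose the model succeeds with probability at least $1/2+2^{-n_0}$. We show that for every $0\le j\le L$ there are a good $\phi_j$, a $\phi_j$-sign $\chi_j$, fixed contents $x_j,x_j'$ and a function $\Psi_j$ with values in $[-1,1]$ such that

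$$\Bigl|\mathbb E_{Z_j}\bigl[\chi_j(Z_j)\,\Psi_j\bigl(U_j(x_j,Z_j),U_j(x_j',Z_j)\bigr)\bigr]\Bigr|\ge2^{-n_j}.\tag{6}$$

For $j=0$, both contents are the query and $\Psi_0$ is the predicted sign. The true sign $(-1)^{\operatorname{cnt}_t(y)}$ is a $\phi_0$-sign, with $\sigma$ accounting for the associations in $X_1,\dots,X_L$.

*4. Fix a transcript.* Assume (6) for $j-1$, and put $B=RH\beta n_{j-1}$. Run block $j-1$ with each of its two fixed contents. For every row of that block and every layer $1,\dots,L-j+1$, record two partial attention sums: one over sources in block $j$, and one over sources before block $j$. This transcript $T$ has at most $2\cdot2\cdot5Rn_{j-1}\cdot L\beta\le20B$ bits.

All remaining sources lie in block $j-1$ itself. Therefore $T$ determines both copies of $U_{j-1}$, by reconstruction one layer at a time.

For any possible transcript $\tau$, perform this reconstruction. Let $F_\tau$ indicate that the reconstructed states, attending to the actual rows before block $j$, produce the sums listed in $\tau$. Let $G_\tau$ be the analogous indicator for block $j$. Induction on the layer shows that $T=\tau$ exactly when $F_\tau G_\tau=1$.

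The indicator $F_\tau$ depends only on $Z_j$. The indicator $G_\tau$ depends only on $U_j(X_j,Z_j)$, because layers up to $L-j+1$ read states from layers up to $L-j$. Expanding (6) over transcripts, and using $n_{j-1}\le B$, gives a $\tau$ with

$$\bigl|\mathbb E[\chi_{j-1}F_\tau G_\tau]\bigr|\ge2^{-21B}.$$

*5. Duplicate block $j$.* Cauchy–Schwarz over $Z_j$ removes $F_\tau$:

$$\begin{aligned}
2^{-42B}&\le\mathbb E_{Z_j}\Bigl(\mathbb E_x\bigl[\chi_{j-1}(x,Z_j)G_\tau(U_j(x,Z_j))\bigr]\Bigr)^2\\
&=\mathbb E_{x,x'}\mathbb E_{Z_j}\bigl[\chi_{j-1}(x,Z_j)\chi_{j-1}(x',Z_j)\,G_\tau(U_j(x,Z_j))\,G_\tau(U_j(x',Z_j))\bigr].
\end{aligned}$$

For fixed $x,x'$, the product of the two signs is a $\phi_j$-sign, with $\phi_j$ given by (4). By (5), this $\phi_j$ fails to be good with probability at most $e^{-32B}\le2^{-43B}$. Some pair with good $\phi_j$ therefore has inner expectation at least

$$2^{-42B}-2^{-43B}\ge2^{-43B}\ge2^{-n_j}.$$

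Fix this pair, and let $\Psi_j$ be the product of the two $G_\tau$ factors. This proves (6) for $j$.

*6. Reach a contradiction.* At $j=L$, the lists $U_L$ contain only initial states, so $\Psi_L$ and $\sigma$ are constants. The map $\pi_L$ is the identity and $\phi_L\ne0$. Averaging over the fair bits $\alpha_v$ makes the left side of (6) zero. □

### B.2 Every schedule has a sparsely rewritten suffix

**Theorem B.2.1 (Depth $L$ requires nearly $N^{1/L}$ rows per token).** If a model with $1\le L<H$ layers answers every COUNT query on every valid input, then

$$R>\frac{N^{1/L}}{2^{28}L^4\beta}.$$

**Proof: choose the query position by a rising-sun argument.**

Let $\rho(t)$ count the rows in the first $t$ groups. Choose $t\in\{0,\dots,N\}$ minimizing $\rho(t)-2Rt$. Comparison with $N$ gives $-2Rt\le-RN$, so $t\ge N/2$. Comparison with $t-n$ gives $\rho(t)-\rho(t-n)\le2Rn$ for every $n\le t$.

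Suppose the stated bound fails. Use Proposition B.1.1 with chain length $L+1\le H$ and $n_0=64(L+1)$. Then $\Gamma\le2^{18}L^4R\beta\le2^{-10}N^{1/L}$, and

$$3n_0\Gamma^L\le192(L+1)2^{-10L}N\le N/2\le t.$$

The proposition applies and contradicts correctness. □

**Corollary B.2.2 (The write–depth trade-off).** For small models and sufficiently large $N$:

- (a) The bounds of Section 3.2 hold for $\log^2N\le R\le N$.
- (b) If $H\to\infty$ and $\log H=o(\log N/\log\log N)$, then $N^{\Theta(1/\log H)}$ rows per token are necessary and sufficient for depth $O(\log H)$.
- (c) Let $H$ be at most a sufficiently small multiple of $\log N/\log\log N$. Then FA needs at least $H$ layers. So does chunk rewriting with $O(K)$ memories per $K$-token chunk, for every $K\le N$.

**Proof: combine the two main theorems.**

If $L<H$ and $L=O(\log N)$, Theorem B.2.1 gives $N^{1/L}\le R(\log N)^{O(1)}$. This proves all three lower bounds, using $R=O(1)$ in (c).

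For the upper bound in (a), use Proposition A.3.2 or Theorem A.3.1 with $b=\lfloor R^{1/4}\rfloor$. The latter has $k=O(\log_RN)$ and $O(R^{3/4})$ rows per token. For (b), take $b=\lceil N^{1/\log H}\rceil$. □

### B.3 A full rewrite solves the hard inputs in three layers

**Corollary B.3.1 (Three layers versus $H$).** Fix $0<\varepsilon<1$. For large $N$, there are $H=\Theta(\log N/\log\log N)$ and a distribution with a COUNT query at position $N$ such that:

- One rewrite at position $N$, with at most $N$ memory rows, answers exactly in three layers.
- Every small model with fewer than $H$ layers, whose last $n$ groups contain at most $N^{1-\varepsilon}+2n$ rows for all $n$, gets the parity right with probability less than $1/2+2^{-N^{1-\varepsilon}}$.

The second class includes FA with $N^{1-\varepsilon}$ appended memory rows. It also includes chunks of length $K\le N^{1-\varepsilon}$ with at most $K$ memories each, at every offset.

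**Proof: check every candidate chain at once.**

Use Proposition B.1.1 with $t=N$, $R=1$ and $\beta=\lceil(\log N)^c\rceil$. Let $n_0$ be the least multiple of $64H$ that is at least $N^{1-\varepsilon}$, and take the largest $H$ with $n_0\Gamma^{2H}\le N$. Then $H=\Theta(\log N/\log\log N)$, and the second statement follows.

A *candidate chain* starts at any possible source entity and follows permitted targets to $y$. There are at most $3n_0\Gamma^{H-1}g^{H-1}$ candidates. Give each candidate one row per association and one summary row. Since $g\le\Gamma$ and $3(H+1)\le\Gamma^2$, this uses at most $n_0\Gamma^{2H}\le N$ rows.

Apply Lemma A.1.1 three times. First, each association row tests whether its association occurs in the input. Second, each summary row tests whether all its associations occur. Third, the query counts the complete candidates. These correspond bijectively to the associations counted by $\operatorname{cnt}_N(y)$. □
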